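\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\md}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Rem}[Def]{Remark}
\newtheorem{Ex}[Def]{Example}

\title{Deterministic Income with a Vasicek Interest Rate:\\ No Closed Form under Restricted Consumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A household earns at a constant rate $\mu\ge0$, consumes at a rate of at most $\xi>\mu$ and cannot borrow. It maximises its expected consumption, discounted by an Ornstein--Uhlenbeck short rate with positive volatility and positive long-term yield. Eisenberg (2016) solved two neighbouring problems explicitly and left this one without a formula. We prove, for all such parameters and every initial rate, that the value function satisfies no algebraic differential equation in the capital on any half-line. The same holds for the curve separating saving from consumption, provided its derivatives exist and grow at most exponentially. It follows, without this proviso, that neither function can be written with finitely many real exponentials, logarithms, indefinite integrals and implicit functions. The obstruction is the expansion of the value function for large capital. Its $k$-th coefficient has size $\exp(\mathrm{const}\cdot k^2+O(k))$, and we determine the constant.

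\medskip\noindent
{\bf Key words:} optimal consumption, Vasicek model, free boundary, differential transcendence, divergent series

\noindent{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 12H05, 35R35
\end{abstract}

\section{Introduction}

Consumption and dividend problems are often solved by guessing a strategy, computing its return function and verifying the Hamilton--Jacobi--Bellman (HJB) equation, see Schmidli \cite{Sch}. Under a random discount rate the computation frequently stalls. Has a formula been overlooked in such a case, or is there none to be found?

Eisenberg \cite{E1} provides a natural test case, a household with deterministic income and a bounded consumption rate. She gives explicit solutions when the discount factor is a Vasicek bond price or a geometric Brownian motion. For an Ornstein--Uhlenbeck short rate, with a consumption bound above the income rate, she obtains estimates, convexity properties and a viscosity characterisation. Her concluding remark records that no explicit solution was found, although the problem looks simple.

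Later papers obtained formulas for modified problems. The bound on consumption is removed in \cite{E2}, the discount factor is changed in Eisenberg and Mishura \cite{EM}, and ruin is disregarded in Eisenberg, Kremsner and Steinicke \cite{EKS}. For a Brownian surplus and a Cox--Ingersoll--Ross rate, Bandini et al.\ \cite{BDFG} describe the free boundary without computing it. These results do not decide the original question.

In the first part of this paper we show that the missing formula does not exist. We expand the value function for large capital in exponentials and Hermite polynomials, and prove that the coefficients satisfy
\[
\ln|\gamma_k|=\frac{\tilde\sigma^2}{4ab^2}\,k^2+O(k)\;.
\]
Here $a$ is the speed of mean reversion, $\tilde\sigma$ the volatility and $b>0$ the long-term yield. The growth has an economic cause. Even a rich household saves when the rate falls below a level roughly proportional to minus its capital, and such rates have a Gaussian probability. By a theorem of Maillet, the growth is too fast for a solution of an algebraic differential equation (Proposition \ref{mainV}).

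The second part treats the switching curve between saving and consumption. There the $\gamma_k$ are hidden behind all orders of an expansion in powers of the inverse capital. We recover them by a boundary layer analysis whose error is smaller than any prescribed exponential. This excludes algebraic differential equations for the curve under a growth condition on its derivatives (Proposition \ref{mainC}). A closed form in the sense of Definition \ref{closed} would meet that condition, so closed forms are excluded outright (Proposition \ref{final}).

Impossibility results of this kind are known for other problems. Examples are Gerhold \cite{G} on implied volatility, Bousquet-M\'elou et al.\ \cite{BM} on reflected Brownian motion, and \cite{Wi} on Witsenhausen's counterexample. We take the change of measure from \cite{E2}. The use of Maillet's theorem as a transcendence criterion, the boundary layer ansatz and the Gevrey calculus are classical.

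\section{The Model}

Let $\{W_s\}$ be a standard Brownian motion and let
\[
{\rm d}r_s=a(\tilde b-r_s)\md s+\tilde\sigma\md W_s,\qquad r_0=r,\qquad U^r_s=\int_0^s r_{s'}\md s'\;.
\]
Throughout the paper we assume
\begin{equation}\label{ass}
a,\tilde\sigma>0,\qquad b:=\tilde b-\frac{\tilde\sigma^2}{2a^2}>0,\qquad 0\le\mu<\xi<\infty\;.
\end{equation}
A strategy $c=\{c_s\}$ is admissible for the capital $x\ge0$ if it is progressively measurable with respect to $W$, takes values in $[0,\xi]$, and keeps the surplus $X^c_s=x+\mu s-\int_0^sc_{s'}\md s'$ non-negative. The value function is
\[
V(r,x)=\sup_c\E\Big[\int_0^\infty e^{-U^r_s}c_s\md s\Big]\;,
\]
and its HJB equation reads
\begin{equation}\label{hjb}
\mu V_x+a(\tilde b-r)V_r+\frac{\tilde\sigma^2}2V_{rr}-rV+\sup_{0\le c\le\xi}c(1-V_x)=0\;.
\end{equation}
Since the constraints and the objective are linear, $V$ is concave in $x$. It is also non-decreasing in $x$. We write $V_x$ for the right derivative. The upper bound $V^\xi(r)=\xi\int_0^\infty\E[e^{-U^r_s}]\md s$ solves the linear equation $\frac{\tilde\sigma^2}2f''+a(\tilde b-r)f'-rf+\xi=0$, see \cite{E1}.

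\begin{Prop}\label{mono}
For $x>0$, the function $V_x(r,x)$ is non-increasing in $r$.
\end{Prop}
\begin{proof}
We use a standard exchange argument. Let $r<r'$ and $x<x'$, and let $c,c'$ be admissible for $x,x'$. Let $\tau$ be the first time at which the integral of $(c'-c)^+$ reaches $x'-x$, and put $g_s=(c'_s-c_s)^+\one_{[s<\tau]}$.

Then $c+g$ is admissible for $x'$, because its surplus is at least $X^c$. Also $c'-g$ is admissible for $x$: its surplus is at least $X^c$ before $\tau$ and equals $X^{c'}$ afterwards. Use $c+g$ at $(r,x')$ and $c'-g$ at $(r',x)$. As $U^r\le U^{r'}$, we obtain $V(r,x')+V(r',x)\ge V(r,x)+V(r',x')$.
\end{proof}

We define the \emph{switching curve} by
\[
r^*(x):=\sup\{r:\;V_x(r,x)>1\}\;.
\]
The supremum in \eqref{hjb} is attained at $c=0$ below the curve and at $c=\xi$ above it.

\subsection{A Change of Variables}

Put $\sigma=\tilde\sigma/\sqrt{2a}$, $m=\tilde b-\tilde\sigma^2/a^2$ and
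\[
y=\frac{r-m}\sigma,\quad t=\frac{ax}{\xi-\mu},\quad \beta=\frac ba,\quad\kappa=\frac\sigma a,\quad\omega=\frac\beta\kappa,\quad\lambda=\frac\xi{\xi-\mu}\ge1\;.
\]
Note that $t$ measures capital. From $U^r_s=\tilde bs+(r-r_s)/a+\tilde\sigma W_s/a$ we get
\[
e^{-U^r_s}=e^{-bs+(r_s-r)/a}\exp\Big(-\frac{\tilde\sigma}aW_s-\frac{\tilde\sigma^2}{2a^2}s\Big)\;.
\]
Let $\Q$ be the measure on path space whose density process is the last factor. Under $\Q$, the process $Y_s=(r_{s/a}-m)/\sigma$ starts at $y$ and solves ${\rm d}Y_s=-Y_s\md s+\sqrt2\md\tilde W_s$ with a Brownian motion $\tilde W$. We denote its generator by $L=\partial_y^2-y\partial_y$ and its semigroup by $T_s$. From now on, $\E$ refers to $\Q$.

We describe a strategy by the forgone consumption $p_s=(\xi-c_{s/a})/(\xi-\mu)\in[0,\lambda]$. It is admissible if $Z_s:=t-s+\int_0^sp_{s'}\md s'\ge0$ for all $s$. Then
\begin{equation}\label{Vu}
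V(r,x)=V^\xi(r)-\frac{\xi-\mu}a\,e^{-\kappa y}u(y,t),\qquad u(y,t):=\inf_p\E\Big[\int_0^\infty e^{-\beta s+\kappa Y_s}p_s\md s\Big]\;.
\end{equation}
The function $u$ is convex and non-increasing in $t$. Since $Y_s=ye^{-s}+Y^0_s$, where $Y^0$ starts at zero, we have $u(y',t)\le e^{\kappa|y-y'|}u(y,t)$. Hence $u$ is continuous for $t>0$.

We use the dynamic programming principle in the following form, see \cite{E1,FS}. For $t>1$ and stopping times $\tau\le1$, which may depend on $p$,
\begin{equation}\label{dpp}
u(y,t)=\inf_p\E\Big[\int_0^\tau e^{-\beta s+\kappa Y_s}p_s\md s+e^{-\beta\tau}u(Y_\tau,Z_\tau)\Big]\;.
\end{equation}
All $[0,\lambda]$-valued controls are allowed here, since $Z_s\ge t-s$.

Finally, with $t$-derivatives taken from the right, let
\[
w:=-u_t,\qquad v:=e^{\beta t}u,\qquad S[f]:=\beta f-f_t-e^{\kappa(y+\omega t)},\qquad G:=\lambda S[v]^+\;.
\]
Then $S[v]=e^{\beta t}(w-e^{\kappa y})=e^{\kappa(y+\omega t)}(V_x-1)$. Thus $G>0$ exactly in the saving region $\{V_x>1\}$. The letter $C$ stands for positive constants that may change from line to line.

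\subsection{Closed Forms}

\begin{Def}\label{closed}
A function or formal power series $f$ is \emph{differentially algebraic} if $P(x,f,f',\dots,f^{(n)})=0$ for some non-zero polynomial $P$.

A real-analytic function on an interval has a \emph{closed form} if it arises from real constants and the variable by finitely many of the following real operations: arithmetic operations, $\exp$, $\ln$, indefinite integration, composition, and solution of an equation $F(x,f)=0$ with $F_f\ne0$. Here $F$ is built from its two arguments by arithmetic operations and functions already obtained.
\end{Def}

As functions of the capital, the explicit solutions in \cite{E1,E2} are piecewise of closed form. We need three known facts.
\begin{itemize}
\item Closed forms are differentially algebraic. So are sums, products and exponentials of differentially algebraic series. See Rubel \cite{Ru}.
\item Closed forms are definable in the Pfaffian closure of the real field, which is o-minimal by Speissegger \cite{Sp}. Hence every derivative of a closed form on a half-line is eventually monotone.
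\item \emph{Maillet's theorem} \cite{Mai,Mal}. If a formal series $\sum f_kz^k$ with complex coefficients is differentially algebraic, then $|f_k|\le C^{k+1}(k!)^C$ for some $C$.
\end{itemize}
The differentially algebraic functions form a much larger class than the closed forms. They include the hypergeometric, parabolic cylinder, elliptic and Painlev\'e functions, together with their compositions and inverses.

\section{The Value Function for a Large Capital}

\subsection{The Saving Region}

\begin{Prop}\label{region}
There are $K>0$ and $t_0>\max(3,K/\omega)$ such that
\begin{gather}
u(y,t)+w(y,t)\le Ce^{-\beta t+\kappa y^+/2}\qquad\text{for }t\ge2,\label{up}\\
v(y,t)\ge1/C\qquad\text{for }t\ge2,\ y\ge-2\omega t,\label{low}\\
C^{-1}\one_{[-2\omega t\le y\le-\omega t-K]}\le G(y,t)\le C\one_{[y\le-\omega t+K]}\qquad\text{for }t\ge t_0.\label{Gb}
\end{gather}
\end{Prop}
\begin{proof}
$\bullet$ The control $p_s=\one_{[s>t]}$ gives $u(y,t)\le\beta^{-1}\exp(-\beta t+\kappa y^+e^{-t}+\kappa^2/2)$. By convexity, $w(y,t)\le u(y,t-1)$. This proves \eqref{up}.

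$\bullet$ Let $\bar t=t+\lambda+1$. The condition $Z_{\bar t}\ge0$ forces $\int_1^{\bar t}p_s\md s\ge1$, so that
\[
u(y,t)\ge\E\Big[\min_{1\le s\le\bar t}e^{-\beta s+\kappa Y_s}\Big]\;.
\]
The convex function $s+2\bar te^{-s}+(\bar t-s)/4$ is at most $\bar t+1$ at $s=1$ and at $s=\bar t$, because $2/e+1/4<1$. The same bound therefore holds on $[1,\bar t]$. For $y\ge-2\omega t$ we have $\kappa ye^{-s}\ge-2\beta\bar te^{-s}$, and Jensen's inequality yields
\[
\ln u(y,t)\ge-\beta(\bar t+1)-\E\Big[\max_{0\le s\le\bar t}\big\{\kappa|Y^0_s|-\beta(\bar t-s)/4\big\}\Big]\;.
\]
The maxima of $|Y^0|$ over intervals of length at most one have uniformly bounded third moments. Split $[0,\bar t]$ into such intervals, starting from $\bar t$. The last expectation is then at most $C+C\sum_{j\ge1}j^{-2}$, which proves \eqref{low}.

$\bullet$ If $G>0$, then $e^{\kappa y}<Ce^{-\beta t+\kappa y^+/2}$. For large $t$ this implies $y<0$ and $y+\omega t\le K$, and then $G\le C$ by \eqref{up}. Next, $w(y,t)\ge(u(y,t)-u(y,t+d))/d$ for every $d>0$. For a large fixed $d$, \eqref{up} and \eqref{low} give $e^{\beta t}w\ge1/C$ on $-2\omega t\le y\le0$. Enlarging $K$ and $t_0$ completes the proof of \eqref{Gb}.
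\end{proof}

The next result is an integrated form of the HJB equation. It requires no smoothness of $V$.

\begin{Prop}
For $t_0\le t'\le t$,
\begin{equation}\label{duh}
v(\cdot,t)=T_{t-t'}v(\cdot,t')-\int_{t'}^tT_{t-s}G(\cdot,s)\md s\;.
\end{equation}
In particular, $Lv-v_t=G$ in the sense of distributions for $t>t_0$.
\end{Prop}
\begin{proof}
For $0<\delta\le1$ put $\Delta_\delta(\cdot,t)=u(\cdot,t)-e^{-\beta\delta}T_\delta u(\cdot,t-\delta)$ and $I=\int_0^\delta p_s\md s\in[0,\lambda\delta]$. By \eqref{dpp},
\[
\Delta_\delta(y,t)=\inf_p\E\Big[\int_0^\delta e^{-\beta s+\kappa Y_s}p_s\md s-e^{-\beta\delta}\int_0^Iw(Y_\delta,t-\delta+s)\md s\Big]\;.
\]
Hence $|\Delta_\delta|\le C\delta e^{\kappa|y|}$ by \eqref{up}.

Suppose that $u(y,\cdot)$ is differentiable at $t$. Then $w$ is jointly continuous at $(y,t)$, because it lies between the left and right difference quotients of the continuous function $-u$. By dominated convergence, the expectation above equals $(e^{\kappa y}-w(y,t))\E[I]+o(\delta)$, uniformly in $p$. Thus $\Delta_\delta/\delta\to-e^{-\beta t}G$ at almost every $(y,t)$.

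Now let $\Psi(s)=T_{t-s}v(\cdot,s)(y)$. Then $\Psi(s)-\Psi(s-\delta)=e^{\beta s}T_{t-s}\Delta_\delta(\cdot,s)(y)$, so $\Psi$ is Lipschitz on $[t',t]$. As $T_{t-s}$ has a density, $\Psi'(s)=-T_{t-s}G(\cdot,s)(y)$ for almost every $s$. Integration gives \eqref{duh}.
\end{proof}

\subsection{The Expansion and Its Coefficients}

Let $\varphi$ be the standard normal density, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\varphi)$. The monic Hermite polynomials $H_k$ form an orthogonal basis, with $\|H_k\|_2^2=k!$ and $T_sH_k=e^{-ks}H_k$. By \eqref{Gb}, $\|G(\cdot,s)\|_2$ decays faster than every exponential. We may therefore define
\begin{gather}
\gamma_k:=\frac1{k!}\Big\{e^{kt_0}\langle v(\cdot,t_0),H_k\rangle-\int_{t_0}^\infty e^{ks}\langle G(\cdot,s),H_k\rangle\md s\Big\}\;,\label{gam}\\
v_N(y,t):=\sum_{k=0}^N\gamma_kH_k(y)e^{-kt}\;.\nonumber
\end{gather}

\begin{Prop}\label{expan}
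Let $N\ge0$ and $K_N=K+2(N+1)/\omega$. As $t\to\infty$:
\begin{enumerate}
\item[(a)] $\partial_y^i\partial_t^j(v-v_N)(y,t)=O(e^{-(N+1)t})$ for all fixed $y,i,j$;
\item[(b)] $v-v_N=O(e^{-Nt})$, uniformly for $y+\omega t$ in a bounded subset of $[K_N,\infty)$.
\end{enumerate}
\end{Prop}
\begin{proof}
$\bullet$ By \eqref{duh}, the coefficient of $H_k$ in $v(\cdot,t)$ is
\[
\gamma_ke^{-kt}+\frac1{k!}\int_t^\infty e^{k(s-t)}\langle G(\cdot,s),H_k\rangle\md s\;.
\]
The integral decays faster than every exponential. On the orthogonal complement of $H_0,\dots,H_N$ the norm of $T_s$ is $e^{-(N+1)s}$. So \eqref{duh} gives
\begin{equation}\label{L2}
\|(v-v_N)(\cdot,t)\|_2=O(e^{-(N+1)t})\;.
\end{equation}
On $\{y>K-\omega t,\ t>t_0\}$ the difference $v-v_N$ solves $f_t=Lf$, and hence is smooth. Interior parabolic estimates on $[y-1,y+1]\times[t-1,t+1]$ yield (a).

$\bullet$ Apply \eqref{duh} with $t'=t-\ln t$. Mehler's formula and the Cauchy--Schwarz inequality give
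\[
|T_sf(y)|^2\le(1-e^{-4s})^{-1/2}\exp(y^2e^{-2s})\,\|f\|_2^2\;.
\]
For $s=\ln t$ and $y=O(t)$ the factor in front is bounded. By \eqref{L2}, $T_{\ln t}(v-v_N)(\cdot,t')(y)=O(t^{N+1}e^{-(N+1)t})$.

It remains to bound $T_sG(\cdot,t-s)(y)\le C\,\Q[Y_s\le K-\omega(t-s)]$ for $0<s\le\ln t$. Put $\theta=1-e^{-s}$, so that $s\le(1+\ln t)\theta$. The variance of $Y_s$ is at most $2\theta$. For large $t$, its mean exceeds $K-\omega(t-s)$ by
\[
(y+\omega t-K)-\theta y-\omega s\ge(K_N-K)+\theta\omega t/2\;.
\]
The square of the right side is at least $2(K_N-K)\theta\omega t$. The probability is thus at most $e^{-(K_N-K)\omega t/2}=e^{-(N+1)t}$, and (b) follows.
\end{proof}

In the original variables, (a) is the asymptotic expansion
\begin{equation}\label{series}
V(r,x)\sim V^\xi(r)-\frac{\xi-\mu}a\,e^{-\frac{r-m}a}\sum_{k\ge0}\gamma_kH_k\Big(\frac{r-m}\sigma\Big)e^{-\frac{b+ka}{\xi-\mu}x},\qquad x\to\infty\;.
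\end{equation}

\begin{Prop}\label{growth}
We have $\gamma_0>0$ and, as $k\to\infty$,
\[
(-1)^{k+1}\gamma_k=\exp\Big(\frac{k^2}{2\omega^2}+O(k)\Big)=\exp\Big(\frac{\tilde\sigma^2}{4ab^2}k^2+O(k)\Big)\;.
\]
\end{Prop}
\begin{proof}
By \eqref{low}, $\gamma_0=\lim_{t\to\infty}v(0,t)>0$.

The first term in \eqref{gam} contributes $O(e^{kt_0}/\sqrt{k!})$, which is bounded. The second term contributes minus the integral of $e^{ks}G(y,s)H_k(y)\varphi(y)/k!$ over $s\ge t_0$, $y\le0$.

The zeros of $H_k$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. So they lie in $[-2\sqrt k,2\sqrt k]$. Consequently $|H_k(y)|/k!\le e^{|y|+2\sqrt k}$ for all $y$, and
\[
(-1)^kH_k(y)\ge(|y|-2\sqrt k)^k\qquad\text{for }y\le-2\sqrt k\;.
\]
By \eqref{Gb}, $\int_{t_0}^\infty e^{ks}G(y,s)\md s\le Ce^{k(K+|y|)/\omega}$ for $k\ge1$. The range $-2\sqrt k<y\le0$ therefore contributes at most $\exp(O(k^{3/2}))$ in absolute value.

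On $y\le-2\sqrt k$ the integrand has the constant sign $(-1)^k$. The absolute value of its integral is at most
\[
e^{O(k)}\int e^{(k/\omega+1)|y|}\varphi(y)\md y=\exp\Big(\frac{k^2}{2\omega^2}+O(k)\Big)\;.
\]
For a lower bound, keep only the set of area one on which $0\le s-k/\omega^2\le1$ and $-K-1\le y+\omega s\le-K$. For large $k$ we have there $G\ge1/C$ and $y=-k/\omega+O(1)$. Hence $|H_k(y)|/k!\ge(2\omega)^{-k}$ and $e^{ks}\varphi(y)=\exp(k^2/(2\omega^2)+O(k))$. The two bounds agree.
\end{proof}

\begin{Ex}
The candidate strategy examined in \cite{E1} consumes at rate $\xi$ until the capital is spent, and at rate $\mu$ afterwards. It corresponds to $p_s=\one_{[s>t]}$. Since $e^{\kappa y}=e^{\kappa^2/2}\sum\kappa^kH_k(y)/k!$, its return function has the form \eqref{series} with the coefficients
\[
\frac{e^{\kappa^2/2}\kappa^k}{k!\,(\beta+k)}\;.
\]
That series converges everywhere. The growth of the $\gamma_k$ is thus caused by the option to save.
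\end{Ex}

\subsection{Differential Transcendence}

We can now prove the first main result.

\begin{Prop}\label{mainV}
Assume \eqref{ass}, and fix $r\in\R$ and $n\ge0$.
\begin{enumerate}
\item[(a)] For every non-zero real polynomial $P$ in $n+2$ variables,
\[
P\big(x,V(r,x),\partial_xV(r,x),\dots,\partial_x^nV(r,x)\big)\ne0\qquad\text{for all sufficiently large }x\;.
\]
Moreover, the series in \eqref{series} diverges for every $x$.
\item[(b)] For all sufficiently large $x$, there is no neighbourhood of $r$ on which $V(\cdot,x)$ satisfies an algebraic differential equation of order and total degree at most $n$.
\end{enumerate}
\end{Prop}
\begin{proof}
$\bullet$ Let $q=e^{-t}$ and $F(q)=\sum\gamma_kH_k(y)q^k$. The recursion $kH_{k-1}=yH_k-H_{k+1}$ gives, by induction,
\[
\max\big(|H_k(y)|,|H_{k+1}(y)|\big)\ge(1+|y|)^{-k}\;.
\]
By Proposition \ref{growth}, $F$ diverges for $q\ne0$ and violates Maillet's bound. So $F$ is not differentially algebraic. With $\vartheta=-\beta-q\frac{\rm d}{{\rm d}q}$, the series $F,\vartheta F,\dots,\vartheta^nF$ are therefore algebraically independent over $\R(q)$.

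By \eqref{Vu}, the expression in (a) equals $\sum_{i,j}t^iP_{ij}(u,\partial_tu,\dots,\partial_t^nu)$. Here $P_{ij}$ is homogeneous of degree $j$, and not all $P_{ij}$ vanish. By Proposition \ref{expan}(a), $\partial_t^lu$ has the asymptotic expansion $q^\beta\vartheta^lF$. Grouping the indices $j$ by the fractional part $\nu$ of $j\beta$, we obtain the expansion
\[
\sum_{i,\nu}t^iq^\nu\sum_{j:\;j\beta-\lfloor j\beta\rfloor=\nu}q^{\lfloor j\beta\rfloor}P_{ij}(F,\vartheta F,\dots,\vartheta^nF)\;.
\]
The polynomials within an inner sum have different degrees. By algebraic independence, some inner sum is a non-zero power series. Different pairs $(i,\nu)$ produce different monomials $t^iq^{\nu+k}$, so they cannot cancel. The expression in (a) is thus asymptotic to a non-zero multiple of one such monomial.

$\bullet$ Let $\mathbb K$ be the field of formal sums $\sum a_\nu q^\nu$ with real coefficients and real exponents, of which only finitely many lie below any given bound. In $\mathbb K[[\eta]]$ consider
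\[
\hat v(\eta)=\sum_k\gamma_kH_k(y+\eta)q^k,\qquad\hat V(\eta)=V^\xi(r+\sigma\eta)-\frac{\xi-\mu}ae^{-\kappa(y+\eta)}q^\beta\hat v(\eta)\;.
\]
The coefficient of $\zeta^i$ in $\hat v(\zeta/q)$ is $\sum_{k\ge i}\binom ki\gamma_kH_{k-i}(y)q^{k-i}=\gamma_i+O(q)$.

Suppose that $\hat v$ is differentially algebraic over $\mathbb K$. Then so is $\hat v(\zeta/q)$. Normalise its equation so that the least exponent of $q$ in the coefficients is zero. The terms of order $q^0$ form a non-trivial equation for $\sum\gamma_i\zeta^i$, contrary to Maillet's theorem. Hence $\hat v$ is not differentially algebraic over $\mathbb K$. Neither is $\hat V$, since $V^\xi$ and $e^{\kappa\eta}$ solve linear equations.

Let $J$ be the number of monomials of degree at most $n$ in $\eta,\hat V,\dots,\hat V^{(n)}$. These monomials are linearly independent over $\mathbb K$, so some $J\times J$ minor of their coefficients in $\eta$ is non-zero. By Proposition \ref{expan}(a), it is the asymptotic expansion of the same minor formed from the Taylor coefficients of $\eta\mapsto V(r+\sigma\eta,x)$. The latter minor is therefore non-zero for large $x$, which proves (b).
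\end{proof}

The equations excluded in (b) may depend on $x$ in an arbitrary way. So (b) also rules out the familiar ansatz $\sum_{i=1}^lA_i(x)\phi_i(r)$ with differentially algebraic special functions $\phi_i$, whatever the functions $A_i$ are.

\section{The Switching Curve}

Write $\rho(t)=(r^*(x)-m)/\sigma$. By \eqref{Gb} and Proposition \ref{mono}, $|\rho(t)+\omega t|\le K$ for large $t$. Close to this curve, $v_N$ has to be corrected by a boundary layer of width $1/t$.

\subsection{A Formal Solution}

We treat $\eps=1/t$ and $z=te^{-t}$ as independent variables. Differentiation in $t$ becomes
\[
D=-\eps^2\partial_\eps-(1-\eps)z\partial_z\;.
\]
Let $v_\infty=\sum_k\gamma_kH_k(y)e^{-kt}$. We look for a formal curve $-\omega t+h(\eps,z)$ and a formal solution
\[
f=v_\infty+\eps^2Q(\zeta,\eps,z),\qquad\zeta=t(y+\omega t-h)\;,
\]
of the free boundary problem
\begin{equation}\label{fbp}
Lf-f_t=\lambda\one_{[\zeta<0]}S[f],\qquad S[f]\big|_{\zeta=0}=0,\qquad f\text{ is }C^1\text{ across }\zeta=0\;.
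\end{equation}
Here $\eps y=-\omega+\eps h+\eps^2\zeta$ and $H_k(y)e^{-kt}=z^k\eps^kH_k(y)$. The factor $\eps^kH_k(y)$ is a polynomial in $\eps$, $\eps h$ and $\eps^2\zeta$, with constant term $(-\omega)^k$. With a prime for $\partial_\zeta$, the chain rule gives
\begin{align*}
L(\eps^2Q)&=Q''+\omega Q'-(\eps h+\eps^2\zeta)Q'\;,\\
\partial_t(\eps^2Q)&=\Theta:=D(\eps^2Q)+(\eps\omega-\eps Dh+\eps^3\zeta)Q'\;.
\end{align*}
Moreover $S[f]=\beta\gamma_0-e^{\kappa h}+R$, where
\[
R:=\sum_{k\ge1}(\beta+k)\gamma_kz^k\eps^kH_k(y)+\beta\eps^2Q-\Theta-e^{\kappa h}(e^{\kappa\eps\zeta}-1)\;.
\]
We write $R_0$ for the value of $R$ at $\zeta=0-$.

The coefficients of $Q$ will lie in the space $\mathcal X$ of functions $g$ that equal $g_-(\zeta)$ for $\zeta<0$ and $e^{-\omega\zeta}g_+(\zeta)$ for $\zeta>0$, with polynomials $g_\pm$. Put
\[
\deg g=\max(\deg g_-,\deg g_+),\qquad|g|=\sum_{i\ge0}(2/\omega)^i\big(|g_-^{(i)}(0)|+|g_+^{(i)}(0)|\big)\;.
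\]
On polynomials, $\partial_\zeta$ has norm at most $\omega/2$. On $\mathcal X$, piecewise differentiation, multiplication by $\one_{[\zeta<0]}$ and evaluation at $0-$ are bounded. Also $|\zeta g|\le(2/\omega)(1+\deg g)|g|$.

For $g\in\mathcal X$, the equation $\psi''+\omega\psi'=g$ has exactly one solution $\psi=\mathcal Jg\in\mathcal X$ that is $C^1$ at zero. It is given by
\[
\psi_-'=(\omega+\partial_\zeta)^{-1}g_-,\qquad\psi_+'=-(\omega-\partial_\zeta)^{-1}g_+,\qquad\psi_\pm(0)=\frac{\psi_+'(0)-\psi_-'(0)}\omega\;.
\]
Thus $\mathcal J$ is bounded and raises the degree by at most one. Problem \eqref{fbp} now reads
\begin{equation}\label{fix}
h=\frac1\kappa\ln(\beta\gamma_0+R_0),\qquad Q=\mathcal J\Big\{(\eps h+\eps^2\zeta)Q'+\Theta+\lambda\one_{[\zeta<0]}(R-R_0)\Big\}\;.
\end{equation}

\begin{Prop}\label{formal}
System \eqref{fix} has a unique formal solution $h=\sum h_{jk}\eps^jz^k$, $Q=\sum Q_{jk}\eps^jz^k$ with $h_{jk}\in\R$ and $Q_{jk}\in\mathcal X$. For suitable constants $C_k$,
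\begin{equation}\label{gev}
Q_{0k}=0,\qquad\deg Q_{jk}\le j+1,\qquad|h_{jk}|+|Q_{jk}|\le C_k^{j+1}\sqrt{j!}\;.
\end{equation}
Furthermore,
\begin{equation}\label{edges}
e^{\kappa h(0,z)}=\sum_{k\ge0}(\beta+k)\gamma_k(-\omega z)^k,\qquad h(\eps,0)=\frac{\ln(\beta\gamma_0)}\kappa-\frac\lambda\omega\eps^2+O(\eps^3)\;.
\end{equation}
\end{Prop}
\begin{proof}
$\bullet$ On the right of \eqref{fix}, every occurrence of $h$ or $Q$ carries a factor $\eps$ or $z$, and $D$ does not lower the total order in $(\eps,z)$. The coefficients are therefore determined recursively, starting from $h_{00}=\kappa^{-1}\ln(\beta\gamma_0)$. The expression in braces vanishes at $\eps=0$, so $Q_{0k}=0$. If $Q$ obeys the degree bound, the coefficient of $\eps^j$ in the braces has degree at most $j$. The degree bound follows by induction.

$\bullet$ Fix $N$ and calculate modulo $z^{N+1}$. For $0<\delta<1$ consider the norm
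\[
\|g\|=\sum_{j\ge0}\sum_{k\le N}|g_{jk}|\frac{\delta^{j+k}}{\sqrt{j!}}\;.
\]
The scalar series of finite norm form a Banach algebra. The $\mathcal X$-valued series of finite norm with $\deg g_{jk}\le j+1$ form a Banach module over it.

Multiplication by $\eps$ or $z$ has norm at most $\delta$. The operator $\eps D$ has norm $O(\delta)$, because
\[
\eps D(\eps^jz^k)=(k-j)\eps^{j+2}z^k-k\eps^{j+1}z^k\qquad\text{and}\qquad j+2\le\sqrt{2(j+1)(j+2)}\;.
\]
By the same inequality, multiplication by $\eps^2\zeta$ has norm $O(\delta^2)$. Finally, $\|\one_{[\zeta<0]}(e^{\kappa\eps\zeta}-1)\|=O(\delta)$.

Hence, on the set $\|h-h_{00}\|\le1$, $\|Q\|\le1$, both $R_0$ and the expression in braces have norm and Lipschitz constant $O(\delta)$. For small $\delta$, \eqref{fix} defines a contraction of this set. Its fixed point is the formal solution modulo $z^{N+1}$, which proves \eqref{gev}.

$\bullet$ Setting $\eps=0$ in \eqref{fix} gives the first identity in \eqref{edges}. For $\zeta<0$ we have $Q_{10}''+\omega Q_{10}'=-\lambda\kappa\beta\gamma_0\zeta$, so that $Q_{10}'(0)=\lambda\kappa\beta\gamma_0/\omega^2$. At $z=0$ we have $R_0=-\omega Q_{10}'(0)\eps^2+O(\eps^3)$, and the second identity follows.
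\end{proof}

\subsection{From the Formal Solution to the Curve}

We pass to the variable $\eta=\eps\zeta$. Then $\eps^2Q$ equals $A^-$ for $\eta<0$ and $e^{-\omega t\eta}A^+$ for $\eta>0$, with power series $A^\pm(\eta,\eps,z)$. The coefficient of $\eta^i\eps^lz^k$ in $A^\pm$ comes from the coefficient of $\zeta^i$ in $Q_{i+l-2,k}$. By \eqref{gev}, it vanishes unless
\begin{equation}\label{supp}
l\ge1\qquad\text{and}\qquad i+l\ge3\;.
\end{equation}
For fixed $k$ it is bounded by $C^{i+l}\sqrt{(i+l)!}/i!\le(2C)^{i+l}\sqrt{l!/i!}$. So the coefficient of $\eps^lz^k$ is an entire function of $\eta$, bounded by $C^{l+1}\sqrt{l!}$ on any given disc.

For $d>0$, let $\mathcal G$ be the Gevrey class of smooth functions $g(\eta,\eps)$ on $[-d,d]\times[0,1]$ whose derivatives of order $j$ are bounded by $C^{j+1}(j!)^{3/2}$. Call $g$ \emph{flat} if its Taylor series in $\eps$ at $\eps=0$ vanishes. We use the following classical facts, see Balser \cite[Chapter 4]{Ba} and Ramis \cite{Ra}.
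\begin{itemize}
\item $\mathcal G$ is an algebra, closed under differentiation and $\exp$.
\item A flat $g\in\mathcal G$ is $O(e^{-1/(C\eps^2)})$, and $g/\eps$ is again a flat element of $\mathcal G$.
\item Let $g_l$ be entire, real on $\R$ and bounded by $C^{l+1}\sqrt{l!}$ on the disc $|\eta|\le d+1$. Then $\sum g_l(\eta)\eps^l$ is the Taylor series of an element of $\mathcal G$, which can be chosen independent of $\eta$ if the $g_l$ are constant. This is the Gevrey form of the Borel--Ritt theorem.
\end{itemize}
The factor $\sqrt{j!}$ in \eqref{gev} matters because of the second fact: flat errors are smaller than every power of $z$.

For $N\ge1$, choose $\tilde h=\sum_{k\le N}\tilde h_k(\eps)z^k$, where $\tilde h_k\in\mathcal G$ has the Taylor series $\sum_jh_{jk}\eps^j$. Put
\[
\rho_N(t):=-\omega t+\tilde h(1/t,te^{-t})\;.
\]
Every derivative of $\rho_N$ of positive order is bounded for $t\ge1$.

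\begin{Prop}\label{approx}
For every $N\ge1$ we have $\rho(t)-\rho_N(t)=O(e^{-Nt/2})$ as $t\to\infty$.
\end{Prop}
\begin{proof}
Fix $d\ge1+\max(4N/\omega,\,K_N-h_{00})$. We put $\eta=y-\rho_N(t)$ and work in the strip $|\eta|\le d$ for large $t$.

$\bullet$ \emph{An approximate solution.} Truncate $A^\pm$ after $z^N$ and realise the coefficients in $\mathcal G$, obtaining functions $\tilde A^\pm$. At $\eta=0$, the expressions $\tilde A^--\tilde A^+$ and $\tilde A^-_\eta-\tilde A^+_\eta+\omega\tilde A^+/\eps$ have flat coefficients, since each $Q_{jk}$ is $C^1$. Subtracting from $\tilde A^-$ a function affine in $\eta$ with flat coefficients, we make both vanish. Then
\[
\tilde v:=v_N+\tilde A^-\one_{[\eta<0]}+e^{-\omega t\eta}\tilde A^+\one_{[\eta\ge0]}
\]
is $C^1$, and it is smooth up to $\eta=0$ from either side.

By \eqref{supp}, $\tilde A^\pm=\eps\sum_{i=0}^2\eps^{2-i}\eta^iB_i^\pm$ with smooth functions $B_i^\pm(\eta,\eps,z)$. In particular,
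\[
e^{-\omega t\eta}\tilde A^+=t^{-3}\sum_{i=0}^2(t\eta)^ie^{-\omega t\eta}B_i^+\;,
\]
and each differentiation of this expression costs at most a factor $O(t)$. Hence $\tilde v-\gamma_0$ and its piecewise derivatives up to order two are $O(1/t)$. It follows that $S[\tilde v]$ is continuous and
\begin{equation}\label{slope}
\partial_yS[\tilde v]=-\kappa e^{\kappa(y+\omega t)}+O(1/t)\le-1/C\;.
\end{equation}

Consider the three residuals in \eqref{fbp}. They are $L\tilde v-\tilde v_t-\lambda S[\tilde v]$ for $\eta<0$, $e^{\omega t\eta}(L\tilde v-\tilde v_t)$ for $\eta>0$, and $S[\tilde v]$ at $\eta=0$. After multiplication by a power of $\eps$, each is a smooth function of $(\eta,\eps,z)$. Its Taylor coefficients in $z$ up to order $N$ lie in $\mathcal G$. They are flat, because $h$ and $Q$ solve \eqref{fbp} formally. So each residual is $O(t^C(z^{N+1}+e^{-t^2/C}))=O(e^{-Nt})$. Together with \eqref{slope}, this gives
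\begin{equation}\label{res}
S[\tilde v]\big|_{\eta=0}=O(e^{-Nt}),\qquad L\tilde v-\tilde v_t-\lambda S[\tilde v]^+=O(e^{-Nt})\quad\text{for }0<|\eta|\le d\;.
\end{equation}

$\bullet$ \emph{Exit from the strip.} Start at a point with $|\eta|\le1$ and use any control $p$. Let $\eta_s=Y_s-\rho_N(Z_s)$ and $\tau=1\wedge\inf\{s:|\eta_s|=d\}$. Before $\tau$ we have $|Z_s-t|\le\lambda$, and $\eta_s$ has drift $\omega t+O(1)\ge2\nu$, where $\nu:=\omega t/4$. So $\exp(-\nu\eta_s+\nu^2s)$ is a supermartingale up to $\tau$, and
\[
\Q[\eta_\tau\ne d]\le e^{-\nu(d-1)}+e^{\nu(d+1)-\nu^2}=O(e^{-Nt})\;.
\]
On $\eta=d$ we have $v-\tilde v=O(e^{-Nt})$, by Proposition \ref{expan}(b) and $\omega d\ge N$. Both $v$ and $\tilde v$ are bounded in the strip. With $\tilde u=e^{-\beta t}\tilde v$ we obtain, uniformly in $p$,
\begin{equation}\label{exit}
\E\big[|u-\tilde u|(Y_\tau,Z_\tau)\big]=O(e^{-(\beta+N)t})\;.
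\end{equation}

$\bullet$ \emph{Verification.} It\^o's formula applies to $\tilde u$, since its gradient is Lipschitz and $\eta_s$ spends no time at zero. Write $S_s=S[\tilde v](Y_s,Z_s)$. By \eqref{res},
\begin{multline*}
\E\Big[\int_0^\tau e^{-\beta s+\kappa Y_s}p_s\md s+e^{-\beta\tau}\tilde u(Y_\tau,Z_\tau)\Big]\\
=\tilde u(y,t)+\E\Big[\int_0^\tau e^{-\beta(s+Z_s)}(\lambda S_s^+-p_sS_s)\md s\Big]+O(e^{-(\beta+N)t})\;.
\end{multline*}
The last integrand is non-negative, and the infimum of the last expectation is zero. Indeed, until $\tau$ take $p_s=\lambda\one_{[S_{j/n}>0]}$ on $[j/n,(j+1)/n)$. Then $\lambda S_s^+-p_sS_s\le\lambda|S_s-S_{j/n}|$, which tends to zero boundedly as $n\to\infty$. Now \eqref{dpp} and \eqref{exit} yield $v-\tilde v=O(e^{-Nt})$ for $|\eta|\le1$.

$\bullet$ \emph{Location of the curve.} By convexity, $u_t$ lies between the left and right difference quotients of $u$ with step $e^{-Nt/2}$. The local Lipschitz constant of $\tilde u_t$ is $O(e^{-\beta t})$. Therefore
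\[
S[v]=S[\tilde v]+O(e^{-Nt/2})\qquad\text{for }|\eta|\le1/2\;.
\]
By \eqref{slope} and \eqref{res}, $S[v]$ is positive at $\eta=-Ce^{-Nt/2}$ and negative at $\eta=Ce^{-Nt/2}$ for a large $C$. Proposition \ref{mono} completes the proof.
\end{proof}

\subsection{Non-Existence of a Closed Form}

The second main result reads as follows.

\begin{Prop}\label{mainC}
Assume \eqref{ass}. As $x\to\infty$,
\begin{equation}\label{curve}
r^*(x)=-\frac{ab}{\xi-\mu}\,x+m+a\ln(\beta\gamma_0)-\frac{\tilde\sigma^2\xi(\xi-\mu)}{2a^3b\,x^2}+O(x^{-3})\;.
\end{equation}
Suppose in addition that $r^*$ is $C^{n+1}$ on a half-line and that its derivative of order $n+1$ grows at most exponentially. Then, for every non-zero real polynomial $P$ in $n+2$ variables,
\[
P\big(x,r^*(x),(r^*)'(x),\dots,(r^*)^{(n)}(x)\big)\ne0\qquad\text{for all sufficiently large }x\;.
\]
\end{Prop}
\begin{proof}
Formula \eqref{curve} follows from \eqref{edges} and Proposition \ref{approx} with $N=1$.

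$\bullet$ Put $g(t)=\rho(t)+\omega t$. After multiplication by a power of $\eps$, the expression in question becomes $\tilde P(\eps,g,g',\dots,g^{(n)})$, where $\tilde P$ is a polynomial and $\tilde P(0,\cdot)\ne0$. Consider the formal series
\[
\hat P:=\tilde P(\eps,h,Dh,\dots,D^nh)\in\R[[\eps,z]]\;.
\]
Modulo $\eps$, the operator $D$ equals $-z\partial_z$. If $\hat P$ were zero, then $h(0,z)$, and with it $e^{\kappa h(0,z)}$, would be differentially algebraic. By \eqref{edges} and Proposition \ref{growth}, this contradicts Maillet's theorem. Hence $\hat P\ne0$.

$\bullet$ Let $z^k$ be the lowest power of $z$ in $\hat P$, and let $\alpha\eps^j$, $\alpha\ne0$, be the first term of its coefficient. Take $N\ge\max(k,1)$. Substituting $\tilde h$ for $h$ gives a polynomial in $z$ with coefficients in $\mathcal G$. Those of $z^0,\dots,z^{k-1}$ are flat, and hence $O(e^{-t^2/C})$. Thus, at $\eps=1/t$ and $z=te^{-t}$,
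\begin{equation}\label{lead}
\tilde P(\eps,\tilde h,D\tilde h,\dots,D^n\tilde h)=(\alpha+o(1))\,t^{k-j}e^{-kt}\;.
\end{equation}

$\bullet$ Let $f=\rho-\rho_N$. Then $f=O(e^{-Nt/2})$ and $f^{(n+1)}=O(e^{\Lambda t})$, with $\Lambda\ge0$ independent of $N$. By Taylor's formula, for $i\le n$ and $0<\delta\le1$,
\[
|f^{(i)}(t)|\le C\Big(\delta^{-i}\sup_{[t,t+\delta]}|f|+\delta^{n+1-i}\sup_{[t,t+\delta]}|f^{(n+1)}|\Big)\;.
\]
Choose $\delta=e^{-(\Lambda+k+1)t}$ and $N\ge2(n+1)(\Lambda+k+1)$. Then $f^{(i)}=O(e^{-(k+1)t})$ for all $i\le n$. Replacing $\tilde h$ by $g$ therefore changes the left side of \eqref{lead} by $O(e^{-(k+1)t})$. It remains non-zero for large $t$.
\end{proof}

\begin{Prop}\label{final}
Assume \eqref{ass} and let $r\in\R$. Neither $V(r,\cdot)$ nor $r^*$ has a closed form, in the sense of Definition \ref{closed}, on any half-line $(x_0,\infty)$. In particular, neither is given by finitely many closed-form pieces.
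\end{Prop}
\begin{proof}
Closed forms are differentially algebraic, so the claim for $V$ follows from Proposition \ref{mainV}(a).

Suppose that $r^*$ has a closed form. Then each of its derivatives is eventually monotone and has a limit in $[-\infty,\infty]$. Since $r^*(x)=O(x)$, the limit is finite for the first derivative and zero for all higher ones. So Proposition \ref{mainC} applies for every $n$, and $r^*$ is not differentially algebraic. This is a contradiction.
\end{proof}

\begin{Rem}
The range $\mu<\xi<\infty$ cannot be enlarged. For $\xi\le\mu$ we have $V=V^\xi$, and for $\xi=\infty$ the value function is affine in $x$ and the barrier is constant \cite{E2}. So, under Vasicek discounting with $b>0$, the value function has a closed form in the capital exactly in the cases already solved in \cite{E1,E2}.

Our results concern large capital and finite formulas. They do not exclude other representations by infinite series or by definite integrals with a parameter. We have also not established the regularity assumed in the second half of Proposition \ref{mainC}. Proposition \ref{final} does not need it.
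\end{Rem}

\end{document}
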